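\documentclass[journal]{IEEEtran}
\usepackage{cite,amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\Gr}{\mathrm{Gr}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\cX}{\mathcal{X}}

\begin{document}

\title{An exact convergence threshold for Block Majorization-Minimization algorithms\\ on the Grassmann Manifold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Block Majorization-Minimization (MM) algorithms decrease a cost by minimizing, in turn, an upper bound for each group of variables. When a group represents a subspace, it matters whether the subspaces themselves converge. A theorem of Lopez and Riba asserts that quasiconvex majorants with unique minimizers ensure this. We show that they do not, and we find the condition that does. It reads $\theta s(p-1)<p$, where $\theta$ is the Kurdyka-\L ojasiewicz exponent of the cost, $p$ is the worst order at which the decrease of an update controls its length, and $s$ is the worst such order once two consecutive blocks are set aside ($s=2$ for two blocks). Under Lipschitz-type assumptions, the result holds for any number of blocks, needs no convexity of the sets or the majorants, and gives rates. It also gives the convergence of individual blocks when others have multiple minimizers. Matching examples show that the threshold and the polynomial rates are exact for every number of blocks and all finite orders.
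\end{abstract}

\section{Introduction}

\IEEEPARstart{M}{ajorization}-Minimization (MM) replaces a difficult cost by a sequence of simpler upper bounds, called majorants, each touching the cost at the current iterate \cite{sun}. Its block version assigns one majorant to each group of variables and visits the groups cyclically \cite{rhl}. In Principal Component Analysis (PCA), tensor approximation and related problems, some groups are subspaces, so they range over the Grassmann manifold \cite{edelman}.

One line of work studies the cluster points of these algorithms. On convex sets, they are stationary when all blocks but one have unique minimizers and the sublevel set is compact \cite[Theorem 2]{rhl}. For exact minimization of a smooth cost, two blocks may be exempted from strict quasiconvexity \cite{grippo}, but three may not \cite{powell}. Stationarity and complexity results on manifolds appear in \cite{peng,lbnl}. Lopez and Riba \cite[Theorem 1]{lopez} state a stronger conclusion for one Grassmann block and one convex block: with quasiconvex majorants and unique minimizers, the whole sequence converges. Their argument yields vanishing steps, which is not enough, and Example~\ref{ex:counter} below contradicts the statement. Non-convergence of alternating minimization for specially constructed smooth convex costs was shown earlier in \cite{curiosities}.

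A second line of work obtains the convergence of the whole sequence from the Kurdyka-\L ojasiewicz (KL) inequality \cite{absil,attouchbolte,abs,xuyin}. For block methods, it typically requires every update to decrease the cost by a multiple of the squared step. For eigenspace updates, this amounts to an eigengap in every block \cite{xu}. Uniqueness of the minimizer only provides some power $p$ of the step, even for polynomial data. Descent conditions with other powers are studied in \cite{ahookhosh,usevich}. Combined with the usual bound of the gradient by the step, \cite[Lemma 2.2]{usevich} gives convergence when the KL exponent satisfies $\theta(p-1)<1$. In the usual range $\theta\geq 1/2$, this is void for $p\geq3$.

The purpose of this paper is to determine exactly when the whole sequence is guaranteed to converge. Theorem~\ref{theo:conv} proves convergence under $\theta s(p-1)<p$, where $s\in[2,p]$ depends on the arrangement of the blocks in the cycle. With two blocks, as in \cite{lopez}, this becomes
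\begin{equation}\label{eq:two}
\theta<\frac{p}{2(p-1)},
\end{equation}
which improves the previous bound by the factor $p/2$ and admits $\theta=1/2$ for every finite $p$. Theorem~\ref{theo:sharp} constructs a non-convergent instance for every choice of exponents that violates the condition, and attains the polynomial rates otherwise. The way we sum the steps is the standard KL argument, and exempting two blocks goes back to \cite{grippo}. Our contribution is the quantitative form of that exemption, the resulting threshold, and the proof that it is exact.

\section{Preliminaries and Definitions}

We write $t_+=\max(t,0)$, and $a_i\asymp b_i$ when $a_i/b_i$ eventually stays between two positive constants. The letters $c$ and $C$ denote positive constants that do not depend on the iteration.

\subsection{Grassmann manifold concepts}

\subsubsection{Distance}
A point of $\Gr(N,D)$ is represented by $\bG\in\mathbb{R}^{N\times D}$ with $\bG^T\bG=\mathbf{I}$, or by the projector $\bG\bG^T$. If $\boldsymbol{\Theta}$ holds the principal angles between $\bG$ and $\bH$, then
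\begin{equation*}
d_c(\bG,\bH)=\|\boldsymbol{\Theta}\|_F,\quad
\|\bG\bG^T-\bH\bH^T\|_F=\sqrt2\,\|\sin\boldsymbol{\Theta}\|_F
\end{equation*}
are equivalent distances \cite{edelman}. Subanalyticity always refers to the projector representation.

\subsubsection{Geodesic convexity}\label{sec:flat}
A set is geodesically convex if any two of its points are joined by a shortest path inside it. A function is geodesically quasiconvex if, along such paths, it never exceeds its larger endpoint value.

Two models are used in our examples. First, in the chart $\mathbf{x}\mapsto\operatorname{span}(1,\mathbf{x})$ of $\Gr(N,1)$, the shortest path between two points with $\|\mathbf{x}\|<1$ is unique and is the straight segment. Second, $\Gr(2,1)$ is the circle $\mathbb{T}=\mathbb{R}/\pi\mathbb{Z}$, and
\begin{equation*}
(a_1,\dots,a_n)\mapsto\operatorname{span}\{\cos a_l\,\mathbf{e}_{2l-1}+\sin a_l\,\mathbf{e}_{2l}\}_{l=1}^n
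\end{equation*}
embeds $\mathbb{T}^n$ in $\Gr(2n,n)$. This map preserves distances, because the principal angles are the coordinate-wise distances. Hence a product of circles and compact convex sets is, after rescaling the latter, a geodesically convex subset of a Grassmannian.

\subsection{Nonsmooth optimization concepts}

\subsubsection{Slope and stationarity}
The slope of a function $f$ on a metric space $\cX$ is
\begin{equation*}
|\nabla f|(\bz)=\limsup_{\by\to\bz}\frac{(f(\bz)-f(\by))_+}{d(\bz,\by)},
\end{equation*}
with value zero at isolated points. We call $\bz$ stationary if its slope is zero. The lower directional derivative along every feasible geodesic is then nonnegative.

\subsubsection{KL exponent}\label{sec:KL}
A continuous $f$ has exponent $\theta\in[1/2,1)$ at $\bar\bz$ if, for all $\bz$ near $\bar\bz$,
\begin{equation}\label{eq:KL}
|\nabla f|(\bz)\geq c\,(f(\bz)-f(\bar\bz))_+^{\theta}.
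\end{equation}
It then has every larger exponent too. A continuous subanalytic function on a closed subanalytic set has some exponent at each stationary point. This is \cite[Theorem 3.1]{bdl}, stated there for the least norm of a limiting subgradient, which is at most the slope \cite{curves}. Semialgebraic and real analytic functions are subanalytic.

\subsubsection{\L ojasiewicz inequality}\label{sec:loj}
Let $\varphi$ and $\psi$ be continuous subanalytic functions on a compact subanalytic set, with $\psi=0$ wherever $\varphi=0$. Then $|\varphi|\geq c|\psi|^p$ for some finite $p$ \cite[Theorem 6.4]{bm}.

\subsubsection{Square roots of nonnegative functions}
We need the following form of Glaeser's inequality \cite{glaeser}.

\begin{lemma}\label{lem:root}
Let $Q$ be a geodesically convex subset of a complete Riemannian manifold. Suppose that, on the $r$-neighborhood of $Q$, $h$ is nonnegative and has a bounded Lipschitz gradient. Then $\sqrt h$ is Lipschitz on $Q$, with a constant depending only on $r$ and these two bounds.
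\end{lemma}
\begin{proof}
Take $M$ larger than both the Lipschitz constant of $\nabla h$ and $\sup\|\nabla h\|/r$. On $Q$ we have
\begin{equation*}
0\leq h(\exp(-\nabla h/M))\leq h-\|\nabla h\|^2/(2M).
\end{equation*}
Thus $\|\nabla\sqrt{h+\epsilon}\|\leq\sqrt{M/2}$ for every $\epsilon>0$. Integrate along a shortest path and let $\epsilon\to0$.
\end{proof}

\section{Block MM convergence proof below the threshold}

We study the problem
\begin{equation}\label{eq:prob}
\min_{\bX}f(\bX)\quad\text{s.t.}\quad\bX\in\cX=\cX_1\times\dots\times\cX_m,
\end{equation}
where $m\geq2$ and $f$ is continuous. Each $\cX_j$ may be any metric space, for instance a closed subset of a Grassmannian or of a Euclidean space. Squared distances add over the blocks. We assume that $S=\{f\leq f(\bX_0)\}$ is compact, denote its projections by $K_j$, and set $K=\prod_jK_j$. The point $(y,\bz_{-j})$ is $\bz$ with its $j$-th block $z_j$ replaced by $y$.

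An update of block $j$ moves $\bz$ to $\bz^+=(z_j^+,\bz_{-j})$, where
\begin{equation}\label{eq:update}
z_j^+\in\arg\min_{y\in\cX_j}g_j(y|\bz).
\end{equation}
Minimizers are assumed to exist, and ties are broken arbitrarily. Cycle $i$ updates blocks $1,\dots,m$ and passes through $\bX_i=\bX_i^0,\bX_i^1,\dots,\bX_i^m=\bX_{i+1}$. In terms of the gaps $h_j(y|\bz)=g_j(y|\bz)-f(y,\bz_{-j})$, we require the following for some $L>0$ and all $j$:
\begin{enumerate}
\item[(H1)] For $\bz\in S$, $h_j(\cdot|\bz)\geq0$ and $h_j(z_j|\bz)=0$.
\item[(H2)] For $\bz\in S$, $\sqrt{h_j(\cdot|\bz)}$ is $L$-Lipschitz on $K_j$.
\item[(H3)] For $\bz,\bw\in K$, the function $f(\cdot,\bz_{-j})-f(\cdot,\bw_{-j})$ is Lipschitz on $K_j$ with constant $L\,d(\bz,\bw)$.
\end{enumerate}

By (H1), $f(\bz^+)\leq g_j(z_j^+|\bz)\leq f(\bz)$, so all iterates lie in $S$. Assumptions (H2) and (H3) are quantitative, and hence more demanding, counterparts of the derivative matching and the regularity in \cite{lopez}. Exact minimization and proximal majorants satisfy (H2). By Lemma~\ref{lem:root}, so does any gap that is jointly $C^2$ and nonnegative on the whole Grassmannian or Euclidean space. Assumption (H3) holds for a $C^2$ cost plus arbitrary continuous terms that each depend on one block. We assume no convexity, and no continuity of $g_j$ in $\bz$.

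We say that block $j$ has \emph{order} $p_j\in[2,\infty)$ if all its sufficiently late updates satisfy
\begin{equation}\label{eq:order}
f(\bz)-f(\bz^+)\geq c\,d(z_j,z_j^+)^{p_j}.
\end{equation}
It then has every larger order. Order $p_j=\infty$ imposes no condition. A uniformly strongly convex majorant on a convex set gives order $2$. The next lemma records two other standard sources of (\ref{eq:order}); for the second, compare \cite[Theorem 2.8]{xu}.

\begin{lemma}\label{lem:order}
Assume (H1).
(i) If $\cX$, $f$ and $g_j$ are subanalytic, $g_j$ is continuous, and (\ref{eq:update}) has a unique solution for every $\bz\in S$, then block $j$ has finite order.
(ii) Let $\cX_j=\Gr(N,D)$ and $g_j(\bG|\bz)=\operatorname{tr}(\bG^T\bA(\bz)\bG)+\mathrm{const}(\bz)$, where $\bA(\bz)$ is symmetric with eigenvalues $\lambda_1\leq\dots\leq\lambda_N$. If $\lambda_{D+1}-\lambda_D\geq c$ at all late updates, then block $j$ has order $2$.
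\end{lemma}
\begin{proof}
(i) The solution of (\ref{eq:update}) lies in $K_j$. Its graph is therefore the set of $(\bz,y)\in S\times K_j$ such that $y$ minimizes $g_j(\cdot|\bz)$ on $K_j$, which is compact and subanalytic. On this graph, $g_j(z_j|\bz)-g_j(y|\bz)=0$ forces $y=z_j$. Apply Section~\ref{sec:loj}, and note that this difference is at most $f(\bz)-f(\bz^+)$.

(ii) Let $\bv_l$ be orthonormal eigenvectors and $w_l=\|\bG^T\bv_l\|^2\in[0,1]$ at the current $\bG$, so that $\sum_lw_l=D$. The majorant decreases by
\begin{equation*}
\sum_{l>D}\lambda_lw_l-\sum_{l\leq D}\lambda_l(1-w_l)\geq c\sum_{l\leq D}(1-w_l)=c\|\sin\boldsymbol{\Theta}\|_F^2,
\end{equation*}
where $\boldsymbol{\Theta}$ holds the angles between $\bG$ and its update.
\end{proof}

With indices taken modulo $m$, define
\begin{equation}\label{eq:s}
p=\max_jp_j,\quad s=\min_j\max\big(\{2\}\cup\{p_l:l\neq j,j+1\}\big).
\end{equation}
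Thus $s=2$ for two blocks and $s=\min_jp_j$ for three. After discarding a few initial updates and relabeling cyclically, we may assume that the pair $\{m,1\}$ attains the minimum. We then put $\bW_i=\bX_i^1$. Finally, let $\bar f=\lim_if(\bX_i)$ and $e_i=f(\bX_i)-\bar f$.

\begin{theorem}\label{theo:conv}
Assume (H1)--(H3) and $s<\infty$.
\begin{enumerate}
\item[(a)] Every cluster point of $\{\bW_i\}$ is stationary.
\item[(b)] Suppose that $f$ has exponent $\theta$ at all these points. Then $e_i$ decays geometrically if $\theta s=1$, and $e_i=O(i^{-1/(\theta s-1)})$ if $\theta s>1$. Every block with
\begin{equation*}
\kappa_j:=1-\theta s\,(1-1/p_j)>0
\end{equation*}
has summable steps, and its distance to its limit is $O(e_i^{\kappa_j})$.
\item[(c)] Suppose that $p<\infty$ and that, at one cluster point $\bar\bX$ of $\{\bX_i\}$, $f$ has an exponent $\theta$ with
\begin{equation}\label{eq:threshold}
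\theta s\,(p-1)<p.
\end{equation}
Then the whole sequence has finite length and converges to the stationary point $\bar\bX$. The rates in (b) hold, and $d(\bX_i,\bar\bX)=O(e_i^{\kappa})$ with $\kappa=1-\theta s(1-1/p)$.
\end{enumerate}
\end{theorem}

\begin{proof}
We first show that $\bW_i$ is almost stationary, with an error that does not involve the step lengths of blocks $1$ and $m$. We then turn this into a lower bound on $\Delta_i=e_i-e_{i+1}$, and finally sum the steps.

\emph{Step 1: one update.}
Consider (\ref{eq:update}), and write $h=h_j(\cdot|\bz)$ and $\delta_j=f(\bz)-f(\bz^+)$. By (H1), $0\leq h(z_j^+)\leq\delta_j$. For $y\in K_j$, the optimality of $z_j^+$ gives
\begin{equation*}
f(y,\bz_{-j})\geq f(\bz^+)+h(z_j^+)-h(y).
\end{equation*}
Assumption (H2) bounds the last term in two ways:
\begin{equation*}
h(y)\leq L^2d(y,z_j)^2,\quad h(y)\leq2h(z_j^+)+2L^2d(y,z_j^+)^2.
\end{equation*}
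Consequently, both for $\bv=\bz$ and for $\bv=\bz^+$,
\begin{equation}\label{eq:one}
f(y,\bv_{-j})\geq f(\bv)-\delta_j-2L^2d(y,v_j)^2\quad\forall y\in K_j.
\end{equation}

\emph{Step 2: one cycle.}
Let $R_i=d(\bX_i^1,\bX_i^{m-1})$, $\epsilon_i=\Delta_i+R_i^2$ and $\Lambda=2L^2+\sqrt mL+mL^2/4$. We claim that
\begin{equation}\label{eq:cycle}
f(\by)\geq f(\bW_i)-\epsilon_i-\Lambda\,d(\by,\bW_i)^2\quad\forall\by\in\cX.
\end{equation}
This is clear for $\by\notin S$. For $\by\in S$, write $\bw=\bW_i$, $t=d(\by,\bw)$ and $t_j=d(y_j,w_j)$.

We use the point after the update for the first block, $\bv^1=\bX_i^1$, and the point before the update for the others, $\bv^j=\bX_i^{j-1}$. In all cases $v_j^j=w_j$ and $d(\bv^j,\bw)\leq R_i$. The points $\bu^j=(y_1,\dots,y_j,w_{j+1},\dots,w_m)$ lie in $K$, and $d(\bu^{j-1},\bv^j)\leq t+R_i$. By (H3) and (\ref{eq:one}),
\begin{align*}
f(\bu^j)-f(\bu^{j-1})&\geq f(y_j,\bv^j_{-j})-f(\bv^j)-Lt_j(t+R_i)\\
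&\geq-\delta_j-2L^2t_j^2-Lt_j(t+R_i).
\end{align*}
Sum over $j$. Since $\sum_j\delta_j=\Delta_i$, $\sum_jt_j\leq\sqrt m\,t$ and $\sqrt mLtR_i\leq R_i^2+mL^2t^2/4$, we obtain (\ref{eq:cycle}).

Only blocks $2,\dots,m-1$ contribute to $R_i$, and their orders are at most $s$. As $\Delta_i\to0$ and $s\geq2$, for large $i$ we have
\begin{equation}\label{eq:eps}
\epsilon_i\leq C\Delta_i^{2/s}\to0.
\end{equation}
Passing to the limit in (\ref{eq:cycle}), every cluster point $\bar\bW$ satisfies $f\geq f(\bar\bW)-\Lambda d(\cdot,\bar\bW)^2$. This proves (a).

\emph{Step 3: the decrease.}
The slope at $\bW_i$ need not be small, so we apply (\ref{eq:KL}) at an auxiliary point, a device also used for inexact methods \cite{bonettini}. Let $\bv$ minimize $f+2\Lambda d(\cdot,\bW_i)^2$ on $\cX$; it exists because $S$ is compact. With $t=d(\bv,\bW_i)$, its optimality and (\ref{eq:cycle}) give
\begin{equation*}
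f(\bv)+2\Lambda t^2\leq f(\bW_i)\leq f(\bv)+\epsilon_i+\Lambda t^2.
\end{equation*}
Hence $\Lambda t^2\leq\epsilon_i$ and $f(\bW_i)\leq f(\bv)+2\epsilon_i$. Optimality also gives $f(\bv)-f(\by)\leq2\Lambda d(\by,\bv)(2t+d(\by,\bv))$ for all $\by$, so
\begin{equation*}
|\nabla f|(\bv)\leq4\Lambda t\leq4\sqrt{\Lambda\epsilon_i}.
\end{equation*}

Let $\bar\bW$ be a cluster point, so that $f(\bar\bW)=\bar f$, and let (\ref{eq:KL}) hold within distance $2r$ of it. If $i$ is large and $d(\bW_i,\bar\bW)<r$, then (\ref{eq:KL}) applies at $\bv$, and
\begin{equation*}
e_i\leq\Delta_i+2\epsilon_i+(f(\bv)-\bar f)_+\leq3\epsilon_i+C\epsilon_i^{1/(2\theta)}.
\end{equation*}
Since $2\theta\geq1$, (\ref{eq:eps}) yields
\begin{equation}\label{eq:dec}
\Delta_i\geq c\,e_i^{\theta s}.
\end{equation}

\emph{Step 4: summation.}
Let $\ell_{i,j}$ be the length of the step of block $j$ in cycle $i$, and let $\kappa_j>0$. Then $p_j<\infty$ and $\kappa_j<1$. For large $i$ such that (\ref{eq:dec}) holds and $\Delta_i>0$, (\ref{eq:order}) and the concavity of $t^{\kappa_j}$ give
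\begin{equation}\label{eq:len}
\ell_{i,j}\leq\frac{C\Delta_i}{\Delta_i^{1-1/p_j}}\leq C\Delta_ie_i^{\kappa_j-1}\leq C(e_i^{\kappa_j}-e_{i+1}^{\kappa_j}).
\end{equation}
If $\Delta_i=0$, then $\ell_{i,j}=0$ and the final bound still holds.

In case (b), finitely many balls from Step 3 cover the cluster set, and they contain all late $\bW_i$. So (\ref{eq:dec}) holds for all large $i$, and (\ref{eq:len}) telescopes. If $\theta s=1$, then $e_{i+1}\leq(1-c)e_i$. If $\theta s>1$, then, as long as $e_{i+1}>0$,
\begin{equation*}
e_{i+1}^{1-\theta s}-e_i^{1-\theta s}\geq(\theta s-1)e_i^{-\theta s}\Delta_i\geq c(\theta s-1).
\end{equation*}
This proves (b).

In case (c), all steps tend to zero, so $\bar\bX$ is a cluster point of $\{\bW_i\}$. Every block has order $p$, and $\kappa>0$. By (\ref{eq:len}),
\begin{equation*}
d(\bX_i,\bX_{i+1})\leq C(e_i^\kappa-e_{i+1}^\kappa)
\end{equation*}
whenever $i$ is large and $d(\bX_i,\bar\bX)<r/2$. Choose a large $i_0$ with $d(\bX_{i_0},\bar\bX)+Ce_{i_0}^\kappa<r/2$. By induction, all later iterates stay within $r/2$ of $\bar\bX$, and their total length is at most $Ce_{i_0}^\kappa$. The sequence therefore converges to $\bar\bX$, and (a) and (b) apply.
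\end{proof}

\begin{remark}
For $p=2$ we recover the classical rates of \cite{attouchbolte,xuyin}. If (H2) is weakened to $h_j(y|\bz)\leq L^2d(y,z_j)^2$, then (\ref{eq:one}) survives for $\bv=\bz$. Label the blocks so that $p_m=p$, and take $\bW_i=\bv^1=\bX_i$ and $R_i=d(\bX_i,\bX_i^{m-1})$. The same proof gives the theorem with $s$ replaced by $\max_{j<m}p_j$.
\end{remark}

\begin{corollary}\label{cor}
Let $m=2$, assume (H1)--(H3), and let $\cX$ and $f$ be subanalytic. Then all cluster points are stationary, and:
\begin{enumerate}
\item[(i)] A block of order $2$ converges with finite length, whichever minimizers are selected in the other block.
\item[(ii)] Suppose that both majorants satisfy Lemma~\ref{lem:order}(i), and that $f$ has exponent $1/2$ at all but countably many stationary points. Then the whole sequence converges. It does so geometrically if the exponent at the limit is $1/2$.
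\end{enumerate}
\end{corollary}
\begin{proof}
Here $s=2$ for either labeling, so (a) covers all cluster points. The cluster set is compact and $f$ is constant on it, so Section~\ref{sec:KL} provides a common exponent $\theta<1$. Order $2$ gives $\kappa_j=1-\theta>0$, which proves (i).

In (ii), $p$ is finite, so the steps vanish and the cluster set is connected. If it were not a single point, it would be uncountable and would contain a point with exponent $1/2$. There (\ref{eq:threshold}) reads $p-1<p$, and (c) gives a contradiction. The rate also follows from (c).
\end{proof}

\begin{example}
PCA with sparse outliers may be posed as
\begin{equation*}
\min_{\bG,\mathbf{C}}\|(\mathbf{I}-\bG\bG^T)(\mathbf{Y}-\mathbf{C})\|_F^2+\lambda\|\mathbf{C}\|_1,\quad\lambda>0.
\end{equation*}
Under exact alternation, the update of $\mathbf{C}$ is a rank-deficient LASSO and may have many solutions. By Corollary~\ref{cor}(i), the subspaces converge nevertheless, provided that the eigengap of the PCA step stays away from zero.

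Similarly, higher-order orthogonal iteration on a three-way tensor is exact block minimization of a polynomial over three Grassmannians. If the eigengap of a single mode stays away from zero, then $s=2$, and Theorem~\ref{theo:conv}(b) shows that the subspaces of that mode converge. By comparison, \cite{xu} proves convergence of all modes from a cluster point with a gap in every mode.
\end{example}

\section{Proof that the threshold is exact}

The next result shows that Theorem~\ref{theo:conv} cannot be improved in terms of these exponents, even if all the convexity and uniqueness assumptions of \cite{lopez} are added.

\begin{theorem}\label{theo:sharp}
Let $m\geq2$, $p_1,\dots,p_m\in[2,\infty)$ and $\theta\in[1/2,1)$, with $\theta s>1$. There are a problem (\ref{eq:prob}), majorants and an initialization satisfying (H1)--(H3) such that:
\begin{enumerate}
\item[(a)] Each $\cX_j$ is a compact geodesically convex subset of a Grassmannian. The cost is $C^2$ and has exponent $\theta$ at every cluster point.
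\item[(b)] Each $g_j$ is jointly continuous. In its first argument it is $C^1$ and geodesically quasiconvex, with a unique minimizer. Block $j$ has order $p_j$.
\item[(c)] We have $e_i\asymp i^{-1/(\theta s-1)}$. If (\ref{eq:threshold}) holds, then $d(\bX_i,\bar\bX)\asymp e_i^\kappa$. If (\ref{eq:threshold}) fails, the sequence has a continuum of cluster points.
\end{enumerate}
For rational exponents, all the data can be taken subanalytic.
\end{theorem}

The excluded case $\theta s=1$ always satisfies (\ref{eq:threshold}), so every violation of the threshold is covered.

\begin{proof}
We first build an iteration that is as slow as (\ref{eq:dec}) allows. We then add a variable that rotates as fast as (\ref{eq:order}) allows. Set
\begin{equation*}
\nu=\frac1{1-\theta}\geq2,\quad F(b)=\frac{|b|^\nu}{\nu},\quad\gamma=(\nu-1)(s-1),
\end{equation*}
so that $\gamma-1=\nu(\theta s-1)>0$. Fix a block $j^*$ with $p_{j^*}=p$.

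All blocks will be products of circles $\mathbb{T}$, intervals and discs, which are embedded as in Section~\ref{sec:flat}. Each majorant is described by a convex model $\Psi_j(\xi|\bz)$ of the displacement $\xi=y-z_j$. A block not mentioned below consists of one variable in $[-1,1]$ that does not enter $f$. Its model is $f(\bz)+\xi^2$, so it never moves. Let $\delta(\bz)$ be the decrease of the model of block $j^*$, and let $\delta^{(i)}$ be its value in cycle $i$. Steps 1--4 achieve
\begin{equation}\label{eq:goal}
e_i\asymp i^{-1/(\theta s-1)},\qquad\delta^{(i)}\asymp e_i^{\theta s}.
\end{equation}
We use an elementary fact. If $\beta_t\downarrow0$ and $\beta_t-\beta_{t+1}\asymp\beta_t^\gamma$, then $\beta_{t+1}^{1-\gamma}-\beta_t^{1-\gamma}\asymp1$, and so
\begin{equation}\label{eq:beta}
\beta_t^\nu\asymp t^{-1/(\theta s-1)}.
\end{equation}

\emph{Step 1: the case $s=2$.}
Place $b\in[-1,1]$ in block $j^*$, let $f=F(b)$, and use the majorant $F(b+\xi)+\xi^2/2$. It is strongly convex, so the block has order $2$. From $b_0=1/2$ we get $b_i=b_{i+1}+b_{i+1}^{\nu-1}$ and $\delta^{(i)}\asymp b_i^{2(\nu-1)}$. Hence (\ref{eq:beta}) gives (\ref{eq:goal}). The identity $|F'|=(\nu F)^\theta$ gives the exponent.

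\emph{Step 2: the cost and majorants for $s>2$.}
For $q\in\{2,3\}$, take variables $a_l\in\mathbb{T}$ and $b_l\in[-1,1]$, with $l$ modulo $q$, and set
\begin{equation}\label{eq:cost}
f=\sum_{l=1}^q\big[F(b_l)-b_l\,\sigma(a_l-a_{l-1})\big].
\end{equation}
Here $\sigma$ is a $C^2$ piecewise polynomial function on $\mathbb{T}$ with $\sigma(t)=t$ for $|t|\leq1$.

By (\ref{eq:s}), the set $H=\{j:p_j\geq s\}$ contains $j^*$ and is not contained in any cyclically consecutive pair. There are two cases.
\begin{itemize}
\item If $|H|\geq3$, let $q=3$. Assign $(b_3,a_1)$, $(b_1,a_2)$ and $(b_2,a_3)$, in cyclic order, to three blocks of $H$ that include $j^*$.
\item Otherwise, $H$ consists of two nonconsecutive blocks. Let $q=2$, assign $a_1$ and $a_2$ to them, and assign $b_1$ and $b_2$ to blocks in between, in the cyclic order $a_1,b_1,a_2,b_2$.
\end{itemize}

Let $M=\max|\sigma''|$ and $\omega(\bz)=\max_ld(a_l,a_{l-1})$. To $a_l$ and $b_l$ we attach, respectively,
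\begin{align*}
P_l(\xi)&=\partial_{a_l}f(\bz)\,\xi+M(4\omega(\bz)-1)_+\,\xi^2+\lambda(b_l)|\xi|^s/s,\\
Q_l(\xi)&=F(b_l+\xi)-F(b_l)-\sigma(a_l-a_{l-1})\,\xi+\xi^2/2,
\end{align*}
where the continuous function $\lambda\geq\lambda_0>0$ is specified in Step 3. The model $\Psi_j$ is $f(\bz)$ plus the terms attached to the variables of block $j$. It is strictly convex. Minimizing $P_l$ lowers it by at least $(1-1/s)\lambda_0|\xi|^s$, and minimizing $Q_l$ lowers it by at least $\xi^2/2$, where $\xi$ is the minimizer. Thus blocks containing an angle have order $s\leq p_j$, and the others have order $2$.

Write $\xi_a$ for the angular displacement. We claim that $\Psi_j$ majorizes the cost when $|\xi_a|\leq1/2$. No term of (\ref{eq:cost}) contains two variables of the same block, so we may check each variable separately. For $Q_l$ the claim is immediate. For $P_l$, the first-order Taylor remainder of $f$ in $a_l$ is zero if $\omega\leq1/2$, and is at most $M\xi_a^2\leq M(4\omega-1)\xi_a^2$ otherwise.

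To obtain a function on the circle, we cap the model. Let $B=\max_{\cX}f$. Both $|\partial_{a_l}f|$ and $-Q_l$ are bounded above independently of $\lambda$. We can therefore fix $\lambda_0$ so large that $\Psi_j\geq B+2$ whenever $|\xi_a|\geq1/2$. Let $\rho$ be a nondecreasing $C^2$ piecewise polynomial function that is the identity on $(-\infty,B+1]$ and is constant on $[B+2,\infty)$. For blocks with an angle, put $g_j=\rho\circ\Psi_j$ with $|\xi_a|\leq\pi/2$. For the others, put $g_j=\Psi_j$.

A capped $g_j$ is constant, and at least $B+1$, for $|\xi_a|\geq1/2$. So it is well defined on the circle and majorizes the cost. Its unique minimizer is that of $\Psi_j$. Each of its proper sublevel sets is a convex subset of the strip $|\xi_a|<1/2$, where shortest paths are segments. Hence it is geodesically quasiconvex.

\emph{Step 3: a slow orbit.}
For $q=3$, the function $P_{l+1}$ does not involve $b_l$, and $Q_l$ does not involve $a_{l+1}$. For either $q$, the algorithm therefore amounts to updating $a_1,b_1,\dots,a_q,b_q$ one at a time, cyclically. Let $\alpha_t$ (lifted to $\mathbb{R}$) and $\beta_t$ be the successive values given to $a_{t\bmod q}$ and $b_{t\bmod q}$. While $\omega\leq1/4$, we have $\partial_{a_l}f=b_{l+1}-b_l$. For increasing $\alpha_t$ with small increments and $\beta_t\in(0,1)$, the optimality conditions are then
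\begin{subequations}\label{eq:orbit}
\begin{align}
\lambda(\beta_{t-q})(\alpha_t-\alpha_{t-q})^{s-1}&=\beta_{t-q}-\beta_{t-q+1},\\
\alpha_t-\alpha_{t-1}&=\beta_t^{\nu-1}+\beta_t-\beta_{t-q}.
\end{align}
\end{subequations}

We choose $\lambda$ so that this system has an explicit solution. Let $A=2\lambda_0q^{s-1}$ and $\Phi(\beta)=\beta-A\beta^\gamma$. This map is invertible for small $\beta\geq0$, and each fixed forward or backward iterate $\Phi^k$ equals $\beta+O(\beta^\gamma)$. For small $\beta>0$, define
\begin{align*}
\tau(\beta)&=\beta^{\nu-1}+\beta-\Phi^{-q}(\beta),\\
\lambda(\beta)&=A\beta^\gamma\Big(\sum_{k=1}^q\tau(\Phi^k(\beta))\Big)^{1-s}.
\end{align*}
Since $s>2$, we have $\gamma>\nu-1$. As $\beta\downarrow0$, it follows that $\tau(\beta)/\beta^{\nu-1}\to1$ and $\lambda(\beta)\to2\lambda_0$. Keep this $\lambda$ on an interval $(0,\bar\beta]$ where $\lambda\geq\lambda_0$, and extend it continuously by constants on both sides.

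For small $\beta_0>0$, the sequences
\begin{equation*}
\beta_{t+1}=\Phi(\beta_t),\qquad\alpha_t=\alpha_{t-1}+\tau(\beta_t)
\end{equation*}
satisfy (\ref{eq:orbit}) and keep $\omega\leq1/4$. We initialize the algorithm on this orbit. By uniqueness of the minimizers, it stays there.

Put $x_l=\sigma(a_l-a_{l-1})$. When $\omega\leq1/4$, these numbers sum to zero, so
\begin{equation}\label{eq:local}
f=\sum_lF(b_l)-\sum_l(b_l-b_1)x_l.
\end{equation}
On the orbit, $b_l=\beta_t+O(\beta_t^\gamma)$ and $x_l=O(\beta_t^{\nu-1})$. As $\gamma>1$, this gives $f\asymp\beta_t^\nu$. The decrease of $P_l$ is $\asymp\beta_t^{(\nu-1)s}=\beta_t^{\nu\theta s}$. The decrease of $Q_l$ is $O(\beta_t^{2\gamma})$, which is smaller because $2(s-1)>s$. Since $t=qi+O(1)$, (\ref{eq:beta}) gives (\ref{eq:goal}).

\emph{Step 4: the exponent of (\ref{eq:cost}).}
At a cluster point, all $b_l$ vanish and all $a_l$ coincide. Nearby, the slope is $\zeta=\|\nabla f\|$, where
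\begin{equation*}
\partial_{a_l}f=b_{l+1}-b_l,\qquad\partial_{b_l}f=F'(b_l)-x_l.
\end{equation*}
The first formula gives $b_l-b_1=O(\zeta)$. Summing the second gives $\sum_lF'(b_l)=O(\zeta)$. Since $F'$ is Lipschitz, each $F'(b_l)$ is $O(\zeta)$, and then so is each $x_l$. By (\ref{eq:local}),
\begin{equation*}
|f|\leq C(\zeta^{1/\theta}+\zeta^2)\leq C\zeta^{1/\theta},
\end{equation*}
which is (\ref{eq:KL}).

\emph{Step 5: the rotating variable.}
In either construction, let $\xi^*(\bz)$ be the feasible minimizer of $\Psi_{j^*}$. By uniqueness and compactness, $\xi^*$ and $\delta$ are continuous. Append to block $j^*$ a variable $\bu$ in the closed unit disc, which does not enter $f$. Let $\eta^*$ be the displacement of $\bu$ under the rotation by the angle $\delta(\bz)^{1/p}$, and let $I$ be the segment from $(0,0)$ to $(\xi^*,\eta^*)$. Replace the model by
\begin{equation}\label{eq:passenger}
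\Psi_{j^*}(\xi|\bz)+\operatorname{dist}\big((\xi,\eta),I\big)^2,
\end{equation}
capped as before if the block contains an angle.

The added term is nonnegative, convex and jointly continuous. It vanishes at the origin and has a $2$-Lipschitz gradient. Thus (H1) and quasiconvexity persist. A minimizer of (\ref{eq:passenger}) must lie on $I$ and have $\xi=\xi^*$. If $\xi^*\neq0$, this forces $\eta=\eta^*$. If $\xi^*=0$, then $\delta=0$ and $I$ is a point. So the minimizer is unique, and the old variables follow the same orbit as before. Since $\|\eta^*\|^p\leq\delta(\bz)$, the block has order $p$.

The above verifications of majorization remain valid slightly outside the intervals and the disc, as long as the cost is at most $B+1$. Every gap is therefore nonnegative, with a uniformly bounded and Lipschitz gradient, on a fixed neighborhood of its block in the corresponding Euclidean space or cylinder. Lemma~\ref{lem:root} gives (H2), and (H3) holds because $f$ is $C^2$. For rational exponents, every operation used preserves subanalyticity on compact sets.

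Finally, take $\|\bu_0\|=1$. By (\ref{eq:goal}), cycle $i$ rotates $\bu$ by a positive angle
\begin{equation*}
(\delta^{(i)})^{1/p}\asymp i^{-\frac{\theta s}{p(\theta s-1)}}=i^{-1-\frac{\kappa}{\theta s-1}}.
\end{equation*}
If (\ref{eq:threshold}) fails, then $\kappa\leq0$. The angles tend to zero and have infinite sum, so every point of the unit circle is a cluster point of $\{\bu_i\}$. If (\ref{eq:threshold}) holds, the angle that remains after cycle $i$ is $\asymp i^{-\kappa/(\theta s-1)}\asymp e_i^\kappa$. This bounds $d(\bX_i,\bar\bX)$ from below, and Theorem~\ref{theo:conv} gives the upper bound.
\end{proof}

The orbit of Step 3 borrows a feature of Powell's example \cite{powell}: each partial gradient is small when its own block is updated, although the full gradient is much larger. That Powell's cycles might slow down methods with high-order regularization was suggested in \cite{amaral}.

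\begin{example}\label{ex:counter}
In the setting of \cite{lopez}, convergence already fails for data that are polynomial in a chart. Let
\begin{equation*}
\mathcal{G}=\{\operatorname{span}(1,r,\bu):r^2+\|\bu\|^2\leq9/16\}\subset\Gr(4,1),
\end{equation*}
let the second block be $v\in[-1,1]$, and let $f=r^4/4+v^2$. Minimize exactly in $v$. For a displacement $(\xi,\eta)$ of $(r,\bu)$, use
\begin{equation*}
g=f+r^3\xi+2\xi^2+\|r\eta+\xi\mathbf{J}\bu\|^2+\|\eta\|^4,
\end{equation*}
where $f$ is the current cost and $\mathbf{J}$ is the rotation by $\pi/2$. This is a majorant because $3r^2\leq4$ for $|r|\leq1$. It is strictly convex in the chart, so it is geodesically quasiconvex and has a unique minimizer. All the hypotheses of \cite[Theorem 1]{lopez} hold.\footnote{We read (A2) of \cite{lopez} as majorization in the sense of (H1), which is how it is used there. Taken literally, its printed form and uniqueness would make every point a fixed point.}

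Let $0<r\leq1/2$ and $w=\|\bu\|^2\leq1$. The gradient of $g$ vanishes at $\eta=t\mathbf{J}\bu$ and $\xi=-rt-2wt^3/r$, where $t>0$ solves
\begin{equation*}
4r^2t+4w(2+w)t^3=r^4.
\end{equation*}
Hence $r^2/5\leq t\leq r^2/4$ and $r^3/5\leq-\xi\leq r^3/4$.

Start from $r_0=\|\bu_0\|=1/2$ and $v_0=0$. Then $\|\bu_{i+1}\|^2=(1+t_i^2)\|\bu_i\|^2$ and $\sum_it_i^2\leq\sum_ir_i^3/32\leq5/64$. Since $(1+e^{5/64})/4<9/16$, induction shows that these unconstrained minimizers remain in $\mathcal{G}$. Moreover, $r_i^2\asymp1/i$. The vector $\bu_i$ thus turns by $\arctan t_i\asymp1/i$ in cycle $i$, and the subspaces accumulate on a whole circle. Here $\theta=3/4$ and $p=3$, so equality holds in (\ref{eq:two}).
\end{example}

\section{Conclusions}

Under (H1)--(H3), the exponent $\theta$ and finite orders $p_1,\dots,p_m$ guarantee the convergence of the block MM iterates if and only if $\theta s(p-1)<p$. Geodesic convexity of the sets and quasiconvexity of the majorants are unnecessary below this threshold and insufficient from the threshold on. Since the convergence proof is metric, it covers other Riemannian manifolds and provides rates, which were the two questions raised in \cite{lopez}. It remains open to find the exact threshold when (H2) and (H3) are replaced by H\"older conditions, or when the subproblems are solved inexactly.

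\begin{thebibliography}{99}
\bibitem{sun} Y. Sun, P. Babu, and D. P. Palomar, ``Majorization-minimization algorithms in signal processing, communications, and machine learning,'' \emph{IEEE Trans. Signal Process.}, vol. 65, 2017.
\bibitem{rhl} M. Razaviyayn, M. Hong, and Z.-Q. Luo, ``A unified convergence analysis of block successive minimization methods for nonsmooth optimization,'' \emph{SIAM J. Optim.}, vol. 23, 2013.
\bibitem{edelman} A. Edelman, T. A. Arias, and S. T. Smith, ``The geometry of algorithms with orthogonality constraints,'' \emph{SIAM J. Matrix Anal. Appl.}, vol. 20, 1998.
\bibitem{grippo} L. Grippo and M. Sciandrone, ``On the convergence of the block nonlinear Gauss-Seidel method under convex constraints,'' \emph{Oper. Res. Lett.}, vol. 26, 2000.
\bibitem{powell} M. J. D. Powell, ``On search directions for minimization algorithms,'' \emph{Math. Program.}, vol. 4, 1973.
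\bibitem{peng} L. Peng and R. Vidal, ``Block coordinate descent on smooth manifolds: Convergence theory and twenty-one examples,'' arXiv:2305.14744.
\bibitem{lbnl} Y. Li, L. Balzano, D. Needell, and H. Lyu, ``Convergence and complexity of block majorization-minimization for constrained block-Riemannian optimization,'' arXiv:2312.10330.
\bibitem{lopez} C. A. Lopez and J. Riba, ``On the convergence of block majorization-minimization algorithms on the Grassmann manifold,'' \emph{IEEE Signal Process. Lett.}, 2024, doi:10.1109/LSP.2024.3396660.
\bibitem{curiosities} J. Bolte and E. Pauwels, ``Curiosities and counterexamples in smooth convex optimization,'' \emph{Math. Program.}, vol. 195, 2022.
\bibitem{absil} P.-A. Absil, R. Mahony, and B. Andrews, ``Convergence of the iterates of descent methods for analytic cost functions,'' \emph{SIAM J. Optim.}, vol. 16, 2005.
\bibitem{attouchbolte} H. Attouch and J. Bolte, ``On the convergence of the proximal algorithm for nonsmooth functions involving analytic features,'' \emph{Math. Program.}, vol. 116, 2009.
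\bibitem{abs} H. Attouch, J. Bolte, and B. F. Svaiter, ``Convergence of descent methods for semi-algebraic and tame problems,'' \emph{Math. Program.}, vol. 137, 2013.
\bibitem{xuyin} Y. Xu and W. Yin, ``A block coordinate descent method for regularized multiconvex optimization with applications to nonnegative tensor factorization and completion,'' \emph{SIAM J. Imaging Sci.}, vol. 6, 2013.
\bibitem{xu} Y. Xu, ``On the convergence of higher-order orthogonal iteration,'' \emph{Linear Multilinear Algebra}, vol. 66, 2018, arXiv:1504.00538.
\bibitem{ahookhosh} M. Ahookhosh, S. Ghaderi, A. Kabgani, and M. Rahimi, ``Minimizing smooth Kurdyka-\L ojasiewicz functions via generalized descent methods: Convergence rate and complexity,'' arXiv:2511.10414.
\bibitem{usevich} J. Li, Z. Cai, W. Ding, and K. Usevich, ``Globally convergent Jacobi-type algorithms for robust approximate diagonalization of higher-order cumulant tensors,'' arXiv:2610.16649.
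\bibitem{bdl} J. Bolte, A. Daniilidis, and A. Lewis, ``The \L ojasiewicz inequality for nonsmooth subanalytic functions with applications to subgradient dynamical systems,'' \emph{SIAM J. Optim.}, vol. 17, 2007.
\bibitem{curves} D. Drusvyatskiy, A. D. Ioffe, and A. S. Lewis, ``Curves of descent,'' \emph{SIAM J. Control Optim.}, vol. 53, 2015.
\bibitem{bm} E. Bierstone and P. D. Milman, ``Semianalytic and subanalytic sets,'' \emph{Publ. Math. IH\'ES}, vol. 67, 1988.
\bibitem{glaeser} G. Glaeser, ``Racine carr\'ee d'une fonction diff\'erentiable,'' \emph{Ann. Inst. Fourier}, vol. 13, 1963.
\bibitem{bonettini} S. Bonettini, P. Ochs, M. Prato, and S. Rebegoldi, ``An abstract convergence framework with application to inertial inexact forward--backward methods,'' arXiv:2302.07545.
\bibitem{amaral} V. S. Amaral, R. Andreani, E. G. Birgin, D. S. Marcondes, and J. M. Mart\'inez, ``On complexity and convergence of high-order coordinate descent algorithms for smooth nonconvex box-constrained minimization,'' arXiv:2009.01811.
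\end{thebibliography}

\end{document}
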